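\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PUT}{\mathrm{PUT}_\alpha(n,k,m)}
\newcommand{\Lrec}{\mathcal L_\alpha^{\mathrm{rec}}}
\newcommand{\E}{\mathbb E}
\allowdisplaybreaks

\begin{document}
\title{Per-Record Leakage Under Hard Distortion Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dataset of $n$ records from an alphabet of size $k$ is replaced by another such dataset, and no symbol count may change by more than $m$. For the maximal $\alpha$-leakage of the whole dataset, the optimal mechanism and tradeoff are known to be the same for all $\alpha>1$. We ask how much must leak about one record to an adversary who knows the others. For fixed $m\ge1$ and $\alpha\in(1,\infty]$, we find the answer for all $n$ and $k$, up to an additive constant depending only on $m$ and $\alpha$. For $n\ge(m+1)k$ it is $(\log k)/(1+\beta+\dots+\beta^m)$, where $\beta=\alpha/(\alpha-1)$. In that range, as $k\to\infty$, no mechanism is optimal to first order for two different values of $\alpha$. The leakage is smaller by a constant factor at $n=mk$, and $o(k)$ further records complete the transition. We also find the additive constant when $k\to\infty$ and $n/k\to\infty$.
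\end{abstract}

\begin{IEEEkeywords}
Conditional maximal $\alpha$-leakage, hard distortion, histograms, privacy-utility tradeoff.
\end{IEEEkeywords}

\section{Introduction}
A curator who publishes a synthetic dataset would like to promise analysts that its counts are nearly right, and to promise each contributor that little is revealed about his or her record. The first promise is strongest as a \emph{hard distortion} constraint, which every possible output must satisfy.

Liao, Kosut, Sankar and Calmon \cite{hard,tunable} solved the privacy-utility tradeoff (PUT) between hard distortion and the maximal $\alpha$-leakage of the entire input. They found that neither the optimal value nor the optimal mechanism depends on $\alpha>1$. Their main example in \cite{hard} bounds the distance between the types of the two datasets, with the aim of keeping statistics while protecting individual records. However, the optimal mechanism they give for binary data is deterministic. At the boundary between two of its cells, an adversary who knows all records but one learns the last one exactly. We therefore keep their distortion constraint, on an arbitrary finite alphabet, and ask for the least possible leakage \emph{about a single record}.

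Measuring the leakage of one record given the others is an established idea. Cuff and Yu \cite{cuff} do so with mutual information, and conditional forms of maximal leakage and maximal $\alpha$-leakage are developed in \cite{issa,side}. Wu et al.\ \cite{wu} give algorithms for per-record mutual information under average distortion. Pointwise maximal leakage has been studied for Laplace-perturbed histograms \cite{saeidian} and under worst-case utility \cite{song}. To our knowledge, the per-record PUT under hard distortion has not been determined.

The closest quantitative results concern differential privacy (DP). The largest error in a histogram is of order $\log k$ under pure DP (see \cite{balcer}), and noise with doubly exponential tails reduces it to order $\log\log k$ under a R\'enyi-type relaxation \cite{bun}. These results do not apply here, for two reasons. Hard distortion with $n>2m$ forces some neighboring inputs to have different output supports, so the pure and R\'enyi DP parameters are infinite. Also, the usual DP lower bounds compare two neighboring inputs at a time, whereas a leakage budget of $\log2$ already allows two inputs to be told apart perfectly.

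For a fixed count error $m\ge1$ and fixed orders $\alpha>1$, we obtain: (i) the optimal per-record leakage for every dataset size $n$ and alphabet size $k$, up to an additive constant, including a transition just above $n=mk$; (ii) the additive constant as $k\to\infty$ and $n/k\to\infty$; and (iii) for $n\ge(m+1)k$ and $k\to\infty$, all first-order leakages that one mechanism can achieve at finitely many orders. Both invariance properties of \cite{hard} thus fail for per-record leakage.

Sec.~\ref{sec:measure} defines the leakage measure. Sec.~\ref{sec:put} states the results, and Sec.~\ref{sec:example} works them out for errors of one and two counts. The proofs are in the appendix.

\section{Per-Record Maximal $\alpha$-Leakage}\label{sec:measure}
Logarithms are natural, $[a,b]$ denotes an interval of integers, and $t_+=\max\{t,0\}$. For $\alpha\in(1,\infty]$, put
\[
\beta=\frac{\alpha}{\alpha-1},\qquad s_0=0,\qquad s_j=1+\beta s_{j-1}=1+\beta+\dots+\beta^{j-1},
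\]
with $\beta=1$ for $\alpha=\infty$. For a nonnegative matrix $V(y|a)$, define
\begin{equation}
\Phi(V)=\sup_P\sum_y\|V(y|\cdot)\|_{L^\alpha(P)},
\end{equation}
where $P$ ranges over distributions of $a$. If $V$ is a channel whose input has full support, its maximal $\alpha$-leakage is $\beta\log\Phi(V)$ \cite[Thm.~2]{tunable}.

\begin{definition}
The per-record leakage of a mechanism $P_{Y^n|X^n}$ on $[1,k]^n$ is
\begin{equation}
\Lrec=\max_{i}\ \max_{x^{-i}}\ \beta\log\Phi\big(P_{Y^n|X_i,\,X^{-i}=x^{-i}}\big),
\end{equation}
where $X^{-i}$ consists of all records except $X_i$.
\end{definition}
When $X^n$ has full support, this is the largest conditional maximal $\alpha$-leakage from $X_i$ to $Y^n$ given $X^{-i}$ \cite[Thm.~2]{side}. It lies between $0$ and $\log k$.

The functional $\Phi$ is entrywise monotone and homogeneous, and $\Phi(V)\le\sum_{a,y}V(y|a)$. By Minkowski's inequality it is subadditive and does not increase under post-processing. H\"older's inequality, used as in \cite{esposito}, shows that for any $P$ and any $\xi\ge0$,
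\begin{equation}\label{eq:holder}
\sum_{a,y}P(a)V(y|a)\,\xi(a,y)\le\Phi(V)
\quad\text{if}\quad\sum_aP(a)\,\xi(a,y)^\beta\le1\text{ for all }y.
\end{equation}

\section{Per-Record Privacy-Utility Tradeoff with Hard Distortion on Types}\label{sec:put}
Let $m\ge1$ be an integer, and let $P_{x^n}$ be the type of $x^n$. As in \cite[Sec.~IV]{hard}, the output is a dataset $y^n\in[1,k]^n$. We call a mechanism \emph{admissible} if, for every input $x^n$,
\begin{equation}
\max_a|P_{x^n}(a)-P_{Y^n}(a)|\le m/n\quad\text{with probability }1.
\end{equation}
Let $\PUT$ be the least value of $\Lrec$ over admissible mechanisms. The first theorem is proved in Appendices~\ref{app:ach} and~\ref{app:conv}.

\begin{theorem}\label{thm:main}
Fix $m\ge1$ and $\alpha\in(1,\infty]$. For all $n\ge1$ and $k\ge2$,
\begin{equation}\label{eq:main}
\PUT=O(1)+
\begin{cases}
\min\left\{\dfrac{\log n}{s_m},\ \lambda_0\right\},&n\le mk,\\[10pt]
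\min\left\{\dfrac{\log k}{s_{m+1}},\ \max\{\lambda_0,\lambda^\star\}\right\},&n>mk,
\end{cases}
\end{equation}
where the $O(1)$ term is bounded in terms of $m$ and $\alpha$ alone. Here
\begin{equation}\label{eq:lambdas}
\lambda_0=\frac{\log k}{s_m+s_{m+1}},\qquad
\lambda^\star=\max\left\{\frac{\log r-\beta^m\tau}{s_m},\ \frac{\beta\log r}{s_{m+1}}-(\beta-1)\tau\right\},
\end{equation}
with $r=\min\{n-mk,k\}$ and $\tau=\log(k/r)$.
\end{theorem}

For $n\ge(m+1)k$ we have $\tau=0$, and the leakage is $(\log k)/s_{m+1}+O(1)$. The fraction $1/s_{m+1}$ increases strictly with $\alpha$, from $0$ as $\alpha\downarrow1$ to $1/(m+1)$ at $\alpha=\infty$. At $n=mk$ the fraction is only $1/(s_m+s_{m+1})$. By \eqref{eq:lambdas}, the larger value is reached once $n-mk\ge k^{1-c}$, for some $c>0$ depending on $m$ and $\alpha$.

\begin{remark}
The transition occurs because the output counts must add up to $n$. An output count of at most $m$ is compatible with the symbol being absent. When $n>mk$, some output counts must exceed $m$, and each of them certifies that its symbol is present.
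\end{remark}

For large datasets we can identify the constant term. Define a probability vector $\omega$ by $\omega_j=\beta^{m+1-j}/s_{m+1}$, $j\in[1,m+1]$, and let
\begin{equation}
\Gamma=(\beta-1)\,\mathsf H(\omega)+\mathsf H_{\rm b}(1/s_{m+1}),
\end{equation}
where $\mathsf H$ is Shannon entropy and $\mathsf H_{\rm b}$ is binary entropy. The next two theorems are proved in Appendices~\ref{app:exact} and~\ref{app:joint}.

\begin{theorem}\label{thm:exact}
Fix $m\ge1$ and $\alpha\in(1,\infty]$. For all $n$ and $k$,
\begin{equation}
\PUT\le\frac{\log k}{s_{m+1}}+\Gamma.
\end{equation}
The difference between the two sides tends to $0$ as $k\to\infty$ and $n/k\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:joint}
Fix $m\ge1$, a nonempty finite set $\mathcal A\subset(1,\infty]$, and numbers $\rho_\alpha\ge0$ for $\alpha\in\mathcal A$. Let
\[
f(v)=\min_{\alpha\in\mathcal A}\{\rho_\alpha+\beta(\alpha)v\},
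\]
and let $f^{j}$ be its $j$th iterate. Suppose that $k\to\infty$ and $n\ge(m+1)k$. There are admissible mechanisms with $\Lrec\le(\rho_\alpha+o(1))\log k$ for all $\alpha\in\mathcal A$ simultaneously if and only if $f^{m+1}(0)\ge1$. In particular, no sequence of mechanisms attains the optimal coefficient of $\log k$ at two different orders.
\end{theorem}

\begin{remark}
The sums $s_j$ come from iterating $u\mapsto L+\beta u$. This is the form of the probability preservation inequality of R\'enyi DP \cite{mironov}, and count-by-count recursions also govern private partition selection \cite{harrison}. In our converse, $e^{-u}$ is essentially the fraction of symbols with a given input count that receive a large output count. Working with many symbols at once replaces the pairwise comparisons that are unavailable here. Our mechanisms borrow doubly exponential noise from \cite{bun} and the suppression of small counts from \cite{korolova}.
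\end{remark}

\section{Example: Errors of One and Two Counts}\label{sec:example}
For $m=1$, the mechanism behind Thm.~\ref{thm:exact} adds one dummy record of each symbol independently with probability $p$. It then deletes at most one record of each symbol, by a fixed rule that sees only the enlarged counts, until $n$ records remain. For $\alpha=\infty$ it takes $p\sim k^{-1/2}$ and leaks at most $\frac12\log k+\log2$. For $\alpha=2$ it takes $p\sim(4k)^{-1/3}$ and leaks at most $\frac13\log k+\log(9\cdot2^{-4/3})$. Both bounds are optimal up to $o(1)$ as $k,n/k\to\infty$.

In the regime of Thm.~\ref{thm:joint}, a pair $\rho_2\le\rho_\infty$ is achievable exactly when $\rho_2\ge1/3$ and $\rho_2+\rho_\infty\ge1$. Optimizing for $\alpha=2$ therefore raises the coefficient of maximal leakage from $1/2$ to at least $2/3$.

To see the transition, take $m=2$, $\alpha=\infty$ and $n=2k+\lceil k^\gamma\rceil$. As $k\to\infty$, Thm.~\ref{thm:main} gives
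\[
\frac{\mathrm{PUT}_\infty(n,k,2)}{\log k}\longrightarrow
\begin{cases}
1/5,&0\le\gamma\le3/5,\\
\gamma/3,&3/5\le\gamma\le3/4,\\
\gamma-1/2,&3/4\le\gamma\le5/6,\\
1/3,&\gamma\ge5/6.
\end{cases}
\]

\section{Conclusion}
Under hard distortion on types, the order $\alpha>1$ is irrelevant to the optimal leakage of the whole dataset, but it determines the fraction of a single record that must leak over a large alphabet. We have found the optimal per-record leakage up to an additive constant for all $n$ and $k$. Our estimates are for fixed $m$ and $\alpha$. Bounds that are uniform as $m$ grows or $\alpha\downarrow1$, and the constant term for bounded $n/k$, remain open.

\appendix
Unless stated otherwise, implied constants depend only on $m$ and $\alpha$. Let $\mathcal H_n$ be the set of \emph{histograms}, that is, vectors in $\mathbb Z_{\ge0}^k$ with sum $n$. \emph{Class} $j$ of a histogram $h$ is the set of symbols with $h_a=j$, and $c_j$ is its size. The \emph{error} of an output histogram $y$ at symbol $a$ is $y_a-h_a$. The errors sum to zero.

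It suffices to consider channels $W$ from $\mathcal H_n$ to $\mathcal H_n$ with all errors in $[-m,m]$, and with leakage
\[
\beta\log\max_{g\in\mathcal H_{n-1}}\Phi_g,\qquad\Phi_g=\Phi\big(a\mapsto W(\cdot|g+e_a)\big).
\]
Here $e_a$ is a unit vector, and we call $g$ the \emph{context}. Such a channel gives a dataset mechanism by listing the output records in sorted order. Conversely, run a dataset mechanism on a uniformly random ordering of $h$ and keep only the output histogram. A uniform ordering of $g+e_a$ is a uniform ordering of $g$ with $a$ inserted at a uniform position. Hence convexity of $\Phi$ and post-processing show that the leakage does not increase.

For $n>mk$, put $z=(\tau-\lambda^\star)_+/\beta$. Then
\begin{equation}\label{eq:root}
s_m\lambda^\star+\beta^m\tau=\log r+z.
\end{equation}
Indeed, $s_m\lambda+\beta^m\tau-\log r-(\tau-\lambda)_+/\beta$ is the minimum of two increasing affine functions of $\lambda$, whose roots are the two terms defining $\lambda^\star$.

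\subsection{Proof of Theorem \ref{thm:main}: Achievability}\label{app:ach}
We may assume that $k$ is large, since the leakage never exceeds $\log k$. Our mechanisms give each symbol a random label and compute the output from the labels.

\begin{lemma}\label{lem:labels}
Let $K_0,K_1,\dots$ be finitely supported distributions, and give each symbol $a$ an independent label with law $K_{h_a}$. Put
\[
\Delta_j=\Big\|\big(K_{j+1}(\ell)K_j(\ell)^{-1/\beta}\big)_{\ell:K_j(\ell)>0}\Big\|_\alpha,
\qquad\theta_j=K_{j+1}\{\ell:K_j(\ell)=0\}.
\]
Then the release of all labels satisfies
$\Phi_g\le\max_a\Delta_{g_a}+\big(\sum_a\theta_{g_a}^\beta\big)^{1/\beta}$.
\end{lemma}
\begin{proof}
Fix $P$. Let $Q=\prod_aK_{g_a}$, and let $V(\cdot|a)$ be the law of the labels for $g+e_a$. For $\alpha<\infty$, H\"older's inequality bounds the contribution of label vectors $y$ with $Q(y)>0$ by
\[
\Big(\sum_aP(a)\sum_{y:Q(y)>0}V(y|a)^\alpha Q(y)^{1-\alpha}\Big)^{1/\alpha}
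=\Big(\sum_aP(a)\Delta_{g_a}^\alpha\Big)^{1/\alpha}.
\]
For $\alpha=\infty$, use $V(y|a)\le\Delta_{g_a}Q(y)$ instead. If $Q(y)=0<V(y|a)$, then $a$ is the only symbol whose label is impossible under $Q$, so $y$ determines $a$. These vectors contribute at most $\sum_aP(a)^{1/\alpha}\theta_{g_a}\le(\sum_a\theta_{g_a}^\beta)^{1/\beta}$.
\end{proof}

In particular, let $Z$ have independent coordinates with a positive law $p$ on $[0,w]$. Then the release $h+Z$ satisfies
\begin{equation}\label{eq:additive}
\Phi_g\le\big\|(p_{j-1}p_j^{-1/\beta})_{j=1}^w\big\|_\alpha+k^{1/\beta}p_w.
\end{equation}
The bound remains valid if $p$ on the right is multiplied by a constant at least $1$. We may therefore use unnormalized weights with $p_0=1$.

For $\lambda\ge0$, \emph{standard noise of width $w$} has weights $p_j=e^{-\lambda s_j}$, $j\in[0,w]$. These satisfy
\begin{equation}\label{eq:standard}
p_{j-1}p_j^{-1/\beta}=e^{\lambda/\beta},\qquad
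\big(e^{\lambda s_{w+1}}\big)^{1/\beta}p_w=e^{\lambda/\beta}.
\end{equation}

\emph{1) Two releases that can always be decoded.}
Release R1 is $h+Z$ with standard noise of width $m$. By \eqref{eq:additive} and \eqref{eq:standard}, it has $\Phi_g=O(e^{\lambda/\beta})$ for $\lambda=(\log k)/s_{m+1}$.

Release R2 has labels $(h_a-1)_++Z_a$, with standard noise of width $m-1$. Here $K_0=K_1$, so $\Delta_0=1$ and $\theta_0=0$. Thus $\Phi_g=O(e^{\lambda/\beta})$ whenever $g$ has $O(e^{\lambda s_m})$ nonzero entries. This holds for every $g$ if $\lambda=(\log n)/s_m$.

In both releases, each label confines $h_a$ to $m+1$ consecutive integers. Output the lexicographically first element of $\mathcal H_n$ that obeys these restrictions. One exists because $h$ obeys them, and its errors lie in $[-m,m]$. Therefore
\begin{equation}\label{eq:easy}
\PUT\le\min\{(\log k)/s_{m+1},\ (\log n)/s_m\}+O(1).
\end{equation}

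\emph{2) Selecting among releases.}
The remaining mechanisms select one of several releases, depending on $h$ and on the noise. The output is computed from the name and value of the selected release. For a fixed context, the block of the channel with a given name is entrywise at most the channel of that release used unconditionally. Hence $\Phi_g$ is at most the sum of the values for the releases that can be selected in context $g$. We also allow a fallback that outputs $h$ itself. If its probability is at most $2/k$ for every $h$, it adds at most $2$ to $\Phi_g$.

We use two Chernoff bounds \cite[Ch.~4]{mu}. A sum $B$ of independent indicators with mean $\mu$ satisfies $\Pr(B\ge t)\le2^{-t}$ for $t\ge6\mu$, and $\Pr(B\le\mu/2)\le e^{-\mu/8}$.

\emph{3) Noise of width $2m$.}
Let $\lambda\ge\lambda_0$, $C=12(m+1)^2$, and
\begin{equation}\label{eq:d0}
d_0=e^{\lambda_0s_m}=ke^{-\lambda_0s_{m+1}}.
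\end{equation}
Let $d$ be the number of symbols present in $h$. If $d\le Cd_0$, select R2. Any context in which this can happen has at most $Cd_0$ nonzero entries, so R2 contributes $O(e^{\lambda/\beta})$.

Otherwise draw $\tilde h=h+Z$ with standard noise of width $2m$, and call this release R3. Since $s_{2m+1}\ge s_m+s_{m+1}$, we have $k\le e^{\lambda s_{2m+1}}$, so R3 also contributes $O(e^{\lambda/\beta})$. Every integer $y_a$ with
\[
(\tilde h_a-m)_+\le y_a\le\max\{m,\tilde h_a-m\}
\]
is within $m$ of $h_a$. Let $U^-$ and $U^+$ be the sums of these lower and upper limits. If $U^-\le n\le U^+$, select R3 and output the first element of $\mathcal H_n$ within the limits.

If $U^->n$, use the fallback. To bound its probability, let $B$ count the present symbols with $Z_a\ge m$ and the absent symbols with $Z_a\ge m+1$. A present symbol with $Z_a<m$ has lower limit at most $h_a-1$, and every lower limit is at most $h_a+m$. Thus $U^--n\le-d+(m+1)B$. For large $k$,
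\[
\E B\le(m+1)(de^{-\lambda}+d_0)\le\frac{d}{6(m+1)},
\]
and so $\Pr(U^->n)\le2^{-d/(m+1)}\le2^{-d_0}\le1/k$.

We always have $U^+\ge mk$. For $n\le mk$, the mechanism is therefore fully specified. Taking $\lambda=\lambda_0$ and using \eqref{eq:easy} proves the upper bound in this range.

\emph{4) Certifying present symbols when $n>mk$.}
Let $\kappa$ be a large constant, chosen below. If $\tau<\kappa$, then $\lambda^\star\ge(\log k)/s_{m+1}-O(1)$ and \eqref{eq:easy} suffices. So assume $\tau\ge\kappa$. Then $n\le mk+r$, which is the only relation between $n$ and $r$ used below. If $r<4\log k$, increase it to $\lceil4\log k\rceil$ and update $\tau,\lambda^\star,z$. For large $k$ this preserves $\tau\ge\kappa$ and leaves \eqref{eq:main} unchanged, because $\lambda^\star\le\log r\le\lambda_0$.

Run step 3 with $\lambda=\max\{\lambda_0,\lambda^\star+\kappa\}$. It remains to handle $U^+<n$. Put $b=c_0+r$ and define
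\[
v_0=\log b,\qquad v_j=\frac{v_{j-1}-\lambda}{\beta},\qquad
\pi_0=0,\qquad\pi_j=\tfrac12\min\{1,e^{-v_j}\}\quad(j\ge1).
\]
The $\pi_j$ are nondecreasing, and
\begin{equation}\label{eq:pi}
b^{1/\beta}\pi_1\le e^{\lambda/\beta},\qquad
\pi_{j+1}\pi_j^{-1/\beta}\le e^{\lambda/\beta}\quad(j\ge1).
\end{equation}
Release R4$(b)$ labels $a$ by $\tilde h_a$ if $\tilde h_a>2m$. Otherwise it independently labels $a$ \emph{marked} with probability $\pi_{h_a}$, and \emph{blank} with the remaining probability.

If $U^+<n$ and at least $r$ symbols are marked, select R4$(b)$. Set $y_a=\tilde h_a-m$ for numerical labels and $y_a=m$ for the others. These values sum to $U^+\ge n-r$. Raise the first $n-U^+$ marked symbols to $m+1$. This is admissible, since a marked symbol has $1\le h_a\le2m$. If $U^+<n$ and fewer than $r$ symbols are marked, use the fallback.

We apply Lemma~\ref{lem:labels} to R4$(b)$. Numerical labels behave as in R3. Since $\Pr(j+Z_a\le2m)$ is nonincreasing in $j$, the marked and blank entries in $\Delta_j$ are at most $e^{\lambda/\beta}$ and $2$, respectively. Moreover, $\theta_0\le p_{2m}+\pi_1$, and $\theta_j\le p_{2m}$ for $j\ge1$. A context in which R4$(b)$ can be selected has at most $b$ absent symbols. By \eqref{eq:pi}, this release contributes $O(e^{\lambda/\beta})$. At most two values of $b$ occur in any one context.

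Finally, we bound the probability of the new fallback. If $U^+<n$ is possible for $h$, then $\sum_a\max\{m,h_a-m\}<n$. This implies
\[
\sum_a(h_a-2m)_+<r\qquad\text{and}\qquad\sum_a\min\{h_a-m,m\}>0.
\]
By the first inequality, fewer than $r$ counts exceed $2m$. By the second, at least $k/(m+1)$ counts are $m$ or more, and at least $c_0$ counts are $m+1$ or more. Also $\Pr(Z_a=0)\ge1/(2m+1)$. For large $\kappa$, the expected number $\mu$ of marks therefore satisfies
\begin{equation}\label{eq:marks}
\mu\ge\frac1{2m+1}\max\Big\{\frac{k\pi_m}{2m+2},\ (b-2r)\pi_{m+1}\Big\}.
\end{equation}
Let $\zeta=\log(b/r)$. From $v_0=s_m\lambda+\beta^mv_m$ and \eqref{eq:root},
\[
v_m\le\tau+(\zeta-z-\kappa)/\beta^m.
\]
There are two cases.
\begin{itemize}
\item If $\zeta\le z+\kappa/2$, this bound and $\tau\ge\kappa$ give $2k\pi_m\ge re^{\kappa/(2\beta^m)}$.
\item If $\zeta>z+\kappa/2$, then $b-2r\ge b/2$ for large $\kappa$, and
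\[
v_{m+1}\le z+(\zeta-z-\kappa)/\beta^{m+1}\le\zeta-\kappa/\beta^{m+1}.
\]
Hence $2b\pi_{m+1}\ge re^{\kappa/(2\beta^{m+1})}$.
\end{itemize}
Choose $\kappa$ so that \eqref{eq:marks} gives $\mu\ge2r$ in both cases. Fewer than $r$ marks then occur with probability at most $e^{-r/4}\le1/k$. The mechanism has leakage at most $\lambda+O(1)$. Together with \eqref{eq:easy}, this proves the upper bound. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}: Converse}\label{app:conv}
Fix an admissible mechanism with leakage $L$. For $h,y\in\mathcal H_n$ and a threshold $t$, put
\[
N_j=|\{a:h_a=j,\ y_a\ge t\}|,\qquad u_j=\log\frac{c_j+1}{N_j+1}\ge0.
\]

\begin{lemma}\label{lem:descent}
For every $h\in\mathcal H_n$ there is a $y\in\mathcal H_n$ with $\|y-h\|_\infty\le m$ such that, for all $t\in[1,2m+1]$ and $j\in[0,2m]$,
\begin{equation}\label{eq:step}
N_{j+1}\ge1\quad\Longrightarrow\quad u_j\le L+\beta u_{j+1}+O(1).
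\end{equation}
One $y$ can be chosen for any finite set of orders, each with its own $L$ and $\beta$. The constant then depends on that set and on $m$.
\end{lemma}
\begin{proof}
Let $H$ be obtained from $h$ by a uniformly random permutation of the alphabet, and let $Y$ be the output. Fix $t$ and $j$ with $c_{j+1}\ge1$. Given $(H,Y)$, choose $A$ uniformly from class $j+1$ of $H$, and put $G=H-e_A$. The law of $(G,A)$ is invariant under permutations of the alphabet. So, given $G$, the symbol $A$ is uniform on the $c_j+1$ symbols with $G_a=j$.

Let $S=\{a:G_a=j,\ Y_a\ge t\}$. Apply \eqref{eq:holder} conditionally on $G$, with $\xi=((c_j+1)/|S|)^{1/\beta}$ on $S$ and $\xi=0$ elsewhere. Evaluate $N_j$ and $u_j$ at $(H,Y)$. Given $(H,Y)$, the event $A\in S$ has probability $N_{j+1}/c_{j+1}$, and on this event $|S|=N_j+1$. Therefore
\[
\E\Big[\frac{N_{j+1}}{c_{j+1}}\,e^{(u_j-L)/\beta}\Big]\le1.
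\]
Sum over the $J=O(1)$ choices of $j$, $t$ and the order. For some possible outcome $(H,Y)$, every summand is at most $J$. If $N_{j+1}\ge1$, then $N_{j+1}/c_{j+1}\ge e^{-u_{j+1}}/2$, which gives \eqref{eq:step} with constant $\beta\log(2J)$. Undoing the permutation yields $y$.
\end{proof}

We use the lemma by \emph{descending} from a class $i$ with $N_i\ge1$. As long as $N_i,\dots,N_{l+1}\ge1$, iteration of \eqref{eq:step} gives
\begin{equation}\label{eq:descent}
u_l\le s_{i-l}L+\beta^{i-l}u_i+O(1).
\end{equation}
The descent \emph{stops} at the first class $l$ with $N_l=0$, where $u_l=\log(c_l+1)$. We apply this to three histograms. In each case, $y$ is supplied by Lemma~\ref{lem:descent}.

\emph{1) A histogram with small support.}
Let $d=\lfloor\min\{n,d_0\}/(m+2)^2\rfloor$, with $d_0\le\sqrt k$ as in \eqref{eq:d0}. We show that
\begin{equation}\label{eq:sparse}
L\ge\frac{\log\min\{n,d_0\}}{s_m}-O(1).
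\end{equation}
This is trivial if $d=0$. Otherwise put $d$ symbols in each of the classes $1,\dots,m+1$, and give all remaining records to one further symbol. That symbol has count greater than $m+1$, and $c_0\ge k/2$.

Take $t=1$. Admissibility gives $N_{m+1}=d$, so $u_{m+1}=0$. The present symbols lose $O(d)$ records in total, so $N_0=O(d)$ and $u_0\ge\log(k/d)-O(1)$. The descent from class $m+1$ either stops at a class $l\ge1$ or reaches class $0$. Accordingly,
\[
\log d\le s_mL+O(1)\qquad\text{or}\qquad\log(k/d)\le s_{m+1}L+O(1).
\]
By \eqref{eq:d0}, each alternative implies \eqref{eq:sparse}. This settles $n\le mk$, and gives $L\ge\lambda_0-O(1)$ for $n>mk$. For $n>mk$ it remains to prove
\begin{equation}\label{eq:goal}
L\ge\min\{(\log k)/s_{m+1},\ \lambda^\star\}-O(1).
\end{equation}
Below, $\eta>0$ is a sufficiently small constant depending on $m$.

\emph{2) The case $z=0$.}
Here $s_m\lambda^\star=\log r-\beta^m\tau$. Let $d=\lfloor\eta r\rfloor$. If $d=0$, then $\lambda^\star\le O(1)$ and there is nothing to prove. Otherwise put $d$ symbols in each class $j\in[0,2m]\setminus\{m\}$, and $6m^2d$ symbols in class $2m+1$. Reserve one symbol for the leftover records, and put all other symbols in class $m$. For small $\eta$, we have $c_m\ge k/2$, and the reserved symbol has count at least $m+r-6m^2(m+1)d>2m+1$.

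Let $N$ count the symbols of class $2m+1$ with $y_a\ge2m+1$, and let $N'$ count those of class $m$ with $y_a\ge m+1$. Since the errors sum to zero,
\[
0\le mN-(6m^2d-N)+mN'+m(2md+1).
\]
Thus $(m+1)(N+N')\ge3m^2d$, and so $\max\{N,N'\}\ge d/2$.
\begin{itemize}
\item If $N\ge d/2$, take $t=2m+1$. Then $u_{2m+1}=O(1)$ and $N_m=0$. The descent from class $2m+1$ stops either above class $m$, giving $\log r\le s_mL+O(1)$, or at class $m$, giving $\log k\le s_{m+1}L+O(1)$.
\item If $N'\ge d/2$, take $t=m+1$. Then $u_m\le\tau+O(1)$ and $N_0=0$. The descent from class $m$ stops within $m$ steps at a class of size $d$, giving $\log r\le s_mL+\beta^m\tau+O(1)$.
\end{itemize}
Each of these three inequalities implies \eqref{eq:goal}.

\emph{3) The case $z>0$.}
Here $\tau=\lambda^\star+\beta z$, so \eqref{eq:root} gives
\begin{equation}\label{eq:twoways}
\log r+z=s_m\lambda^\star+\beta^m\tau=s_{m+1}\lambda^\star+\beta^{m+1}z.
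\end{equation}
We may assume $\lambda^\star\ge\log(1/\eta)$. Then $re^z\le ke^{-\lambda^\star}\le\eta k$, and in particular $r=n-mk$. Let $d=\lceil re^z\rceil$. Put $d$ symbols in each of the classes $0,\dots,m-1$, put $r+dm(m+1)/2$ symbols in class $m+1$, and put the rest in class $m$. The counts sum to $n$. For small $\eta$, each class $0,\dots,m+1$ has at least $d$ symbols.

Take $t=m+1$, so that $N_0=0$. We have $\sum_a(y_a-m)=r$, and each term is at most $m+1$. Hence $N_i\ge r/(m+1)^2$ for some $i\in[1,m+1]$. If $i=m$, then $u_i\le\tau+O(1)$. Otherwise $c_i=O(d)$, and $u_i\le z+O(1)$. Descending from class $i$ gives, respectively,
\[
\log r+z\le s_mL+\beta^m\tau+O(1)\qquad\text{or}\qquad
\log r+z\le s_{m+1}L+\beta^{m+1}z+O(1).
\]
By \eqref{eq:twoways}, both imply $L\ge\lambda^\star-O(1)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}
Write $s=s_{m+1}$, $\Omega=1-\omega_{m+1}$ and $F^\star=(e^\Gamma k^{1/s})^{1/\beta}$. Put $\gamma_j=\omega_j/\Omega$ for $j\in[1,m]$, and $\gamma_{m+1}=1$. For positive $q_0,\dots,q_{m+1}$, let $T_j=q_{j-1}q_j^{-1/\beta}$. Since $\omega_{j+1}=\omega_j/\beta$ and $\sum_j\omega_j\log\gamma_j=\mathsf H_{\rm b}(1/s)-\mathsf H(\omega)$, we have
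\begin{equation}\label{eq:product}
\prod_{j=1}^{m+1}\Big(\frac{\gamma_j^{1/\beta}T_j}{\omega_j}\Big)^{\omega_j}
=e^{\Gamma/\beta}\,q_0^{\omega_1}\,q_{m+1}^{-1/(\beta s)}.
\end{equation}

\emph{1) Upper bound.}
Set $q_0=1$, and determine $q_1,\dots,q_{m+1}$ successively by $T_j=F^\star\omega_j\gamma_j^{-1/\beta}$. The left side of \eqref{eq:product} is then $F^\star$, which forces $q_{m+1}=1/k$. Use R1 with noise weights $q_0,\dots,q_m$. Since $T_j=F^\star\Omega\gamma_j^{1/\alpha}$ for $j\le m$, \eqref{eq:additive} gives
\[
\Phi_g\le\|(T_j)_{j=1}^m\|_\alpha+T_{m+1}=F^\star\Omega+F^\star\omega_{m+1}=F^\star.
\]

\emph{2) Lower bound.}
Fix an admissible mechanism with leakage $L$. For count vectors $g,y$, let
\[
S_j(g,y)=\{a:y_a\ge m+1,\ y_a-g_a=j\}.
\]
If $S_{m+1}(g,y)$ is nonempty, call only the index $m+1$ active. Otherwise call $1,\dots,m$ active. Put $\xi_g(a,y)=(\gamma_jk/|S_j(g,y)|)^{1/\beta}$ if $a\in S_j(g,y)$ with $j$ active, and $\xi_g(a,y)=0$ otherwise. Then $\frac1k\sum_a\xi_g(a,y)^\beta\le1$.

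Apply \eqref{eq:holder} with uniform $P$, sum over $g\in\mathcal H_{n-1}$, and use $|\mathcal H_{n-1}|\le|\mathcal H_n|$. For $H$ uniform on $\mathcal H_n$ with output $Y$, this gives
\begin{equation}\label{eq:F}
\E F(H,Y)\le e^{L/\beta},\qquad F(h,y)=\frac1k\sum_{a:h_a\ge1}\xi_{h-e_a}(a,y).
\end{equation}
Fix $h,y\in\mathcal H_n$ with $\|y-h\|_\infty\le m$, and set $q_j=(|S_j(h,y)|+1)/k$. In particular, $q_{m+1}=1/k$. For $j\in[1,m+1]$, each $a\in S_{j-1}(h,y)$ has $h_a\ge1$. Removing one of its records moves it into $S_j$, and $j$ is then active. Hence
\[
F(h,y)=\sum_{j=1}^{m+1}\Big(q_{j-1}-\frac1k\Big)\Big(\frac{\gamma_j}{q_j}\Big)^{1/\beta}.
\]
Using $(\gamma_j/q_j)^{1/\beta}\le k$, the weighted AM--GM inequality and \eqref{eq:product}, we obtain
\begin{equation}\label{eq:amgm}
F(h,y)+m+1\ge\sum_{j=1}^{m+1}\gamma_j^{1/\beta}T_j\ge F^\star q_0^{\omega_1}.
\end{equation}

Fix a small $\epsilon>0$, and call $h$ \emph{good} if at most $\epsilon k$ of its counts are $2m$ or less. For each $j$ we have $\Pr(H_a=j)\le\Pr(H_a=0)=(k-1)/(n+k-1)$. By Markov's inequality, $H$ is good with probability $1-o(1)$.

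Suppose that $h$ is good and $F(h,y)\le F^\star$. By \eqref{eq:amgm}, every $T_j$ is $O(k^{1/(\beta s)})$. Downward induction from $q_{m+1}=1/k$, using $q_{j-1}=T_jq_j^{1/\beta}$, gives $q_j=O(k^{-s_j/s})=o(1)$ for $j\ge1$. All but $\epsilon k$ symbols have $y_a\ge m+1$, so at most $(\epsilon+o(1))k$ errors are positive. The errors sum to zero, so at most $m$ times as many are negative. Thus $q_0\ge1-(m+2)\epsilon-o(1)$.

By \eqref{eq:amgm}, we conclude that $F(h,y)\ge(1-(m+2)\epsilon-o(1))F^\star$, uniformly over good $h$ and their possible outputs. Substituting into \eqref{eq:F} and then letting $\epsilon\downarrow0$ gives $L\ge\beta\log F^\star-o(1)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:joint}}\label{app:joint}
Suppose that $f^{m+1}(0)\ge1$. Use R1 with noise weights $p_j=k^{-f^j(0)}$, $j\in[0,m]$. For every $\alpha\in\mathcal A$ we have $f^j(0)\le\rho_\alpha+\beta f^{j-1}(0)$. Hence each $p_{j-1}p_j^{-1/\beta}$, and also $k^{1/\beta}p_m$, is at most $k^{\rho_\alpha/\beta}$. By \eqref{eq:additive}, $\Lrec\le\rho_\alpha\log k+\beta\log(m+1)$.

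Conversely, suppose that the stated leakages are achieved. Take the histogram from step 2 of Appendix~\ref{app:conv}, with $r=k$ and $\tau=0$, and apply Lemma~\ref{lem:descent} to all orders in $\mathcal A$. Every class $0,\dots,2m+1$ has size $\Theta(k)$. In both cases of that step, the descent starts with $u_i=O(1)$ and stops within $m+1$ steps with $u_l\ge\log k-O(1)$. By \eqref{eq:step}, each step satisfies
\[
\frac{u_j}{\log k}\le f\Big(\frac{u_{j+1}}{\log k}\Big)+o(1).
\]
The function $f$ is increasing and Lipschitz, and $f(v)\ge v$ for $v\ge0$. Letting $k\to\infty$ gives $f^{m+1}(0)\ge1$.

Finally, let $\mathcal A=\{\alpha,\alpha'\}$ with $\alpha<\alpha'$, and use primes for quantities of order $\alpha'$. The optimal coefficients are $\rho_\alpha=1/s_{m+1}<\rho_{\alpha'}=1/s'_{m+1}$. Using $\alpha$ in the first iteration and $\alpha'$ in the others gives
\[
f^{m+1}(0)\le(\beta')^m\rho_\alpha+s'_m\rho_{\alpha'}<s'_{m+1}\rho_{\alpha'}=1.
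\]
So the two optimal coefficients cannot be attained together. \hfill$\blacksquare$

\end{document}
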